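\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\begin{frontmatter}
\title{Ameso Functions are Nearly Convex:\\
the Sharp Stability of Discrete Midpoint Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far from convex an Ameso($C$) function can be, that is, a
function on the integer lattice that satisfies the discrete midpoint inequality
up to an additive constant $C$. In $n$ variables, on a domain of width
$N\ge2$, the largest possible gap between such a function and its convex
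envelope is $C(\Lambda+O(\sqrt\Lambda))$, where
$\Lambda=\log_2(\min\{N,\sqrt n\}\log_2 n)$. The gap is therefore bounded
independently of the domain, and for bounded width it is doubly logarithmic in
the dimension. As an application we obtain a one-sided counterpart of the
Kalton--Roberts theorem. A cost game that is submodular up to $C$ has an
allocation that overcharges no coalition by more than
$(1+o(1))C\log_2\log_2 n$, and the leading constant is optimal.
\end{abstract}

\begin{keyword}
Discrete Convexity \sep Hyers--Ulam Stability \sep Approximate Submodularity
\sep Core
\end{keyword}
\end{frontmatter}

\section{Introduction}

In this paper we find how much convexity survives when discrete midpoint
convexity is relaxed. Chen, Kanavetas and Katehakis \cite{CKK} introduced the
Ameso($C$) condition
\begin{equation}\label{eq:ameso}
f(x)+f(y)+C\ \ge\ f\Big(\Big\lfloor\frac{x+y}2\Big\rfloor\Big)
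+f\Big(\Big\lceil\frac{x+y}2\Big\rceil\Big).
\end{equation}
They showed that it holds for separable convex functions and for a knapsack
cost, and that it is preserved by partial minimization. We answer the converse
question, whether an Ameso function must be close to a convex one. If there are
$n\ge4$ variables, each ranging over an interval of length at most $N$, where
$2\le N\le\infty$, then the largest possible gap between $f$ and its convex
envelope is
\[
C\big(\Lambda+O(\sqrt\Lambda)\big),\qquad
\Lambda=\log_2\min\{N,\sqrt n\}+\log_2\log_2 n
\]
(Theorem~\ref{th:main}). This is asymptotic to $\frac C2\log_2n$ on large
domains and to $C\log_2\log_2n$ for each fixed $N$.

For $C=0$, condition (\ref{eq:ameso}) characterizes $L^\natural$-convexity and
the gap is zero \cite{FM,Mur}. Variants that impose the inequality on fewer
pairs are studied in \cite{MMTT}. For functions of real variables the stability
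of convexity goes back to Hyers and Ulam \cite{HU}. Cholewa \cite{Cho} obtained
a logarithmic bound. Dilworth, Howard and Roberts \cite{DHR} found the sharp
constant for bounded approximately midpoint convex functions, which is
$\frac C2\log_2n+O(C)$ in our normalization. These results do not carry over
to the lattice. Each discrete midpoint makes a rounding error, and $f$ may jump
by any amount between adjacent points, so the errors must be removed exactly
in all $n$ coordinates at once. The term $\log_2\log_2n$ is the cost of doing
so.

On $\{0,1\}^n$, condition (\ref{eq:ameso}) is additive approximate
submodularity. If it holds for both $f$ and $-f$, then $f$ is within $O(C)$ of
a modular function, by the theorem of Kalton and Roberts \cite{KR}; see
\cite{FFT} for better constants. Under the one-sided condition the greedy
algorithm gives modular lower bounds with an error of order $nC$, cf.\
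\cite{ALS,EJ}. Chierichetti, Dasgupta and Kumar \cite{CDK} showed that the
distance to submodularity can be $\Omega(\sqrt n\,C)$, and noted that the
Kalton--Roberts method depends on having both inequalities. We show that two
basic consequences of submodularity, a nonempty core and a representation as a
maximum of additive functions, nevertheless hold with error
$(1+o(1))C\log_2\log_2n$. This is sharp, so there is no one-sided
Kalton--Roberts constant.

Several of our tools are borrowed. The dyadic splitting in
Lemma~\ref{lem:avg} and the logarithmic function on a simplex in
Lemma~\ref{lem:had} follow the continuous theory \cite{Cho,DHR}. The procedure
of Section 2.2 adapts the polarization process of Ar{\i}kan and Telatar
\cite{Ari,AT}. Bounding an extremal gap by a fraction of itself is a device of
\cite{KR}. The weights in Lemma~\ref{lem:model} and Theorem~\ref{th:setlow}
are modelled on Alekseev's lower bound for selection networks \cite{Ale},
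\cite[Section 5.3.4]{Knu}.

Section 2 defines the gap. Sections 2.1 and 2.2 prove the upper bound, and
Section 2.3 constructs functions that match it. Section 3 treats set functions,
and Section 4 lists the conclusions and what remains open.

\section{The Convexity Gap of an Ameso($C$) Pair}

For integer vectors $x,y$ write $x\sqcap y=\lfloor(x+y)/2\rfloor$ and
$x\sqcup y=\lceil(x+y)/2\rceil$, and put
\[
\partial f(x,y)=f(x\sqcap y)+f(x\sqcup y)-f(x)-f(y).
\]

\begin{definition}[\cite{CKK}]
A set $D\subseteq\Z^n$ is an {\bf Ameso set} if it is closed under $\sqcap$
and $\sqcup$. If moreover $f:D\to\R$ is bounded below and $\partial f\le C$,
then $(D,f)$ is an {\bf Ameso($C$) pair}.
\end{definition}

\begin{definition}
The {\bf convex envelope} of $f$ at $z\in\conv D$ is $\bar f(z)=\inf\E f(Y)$,
taken over finitely supported random vectors $Y$ in $D$ with $\E Y=z$. The
{\bf gap} of $(D,f)$ is $\sup_{x\in D}(f(x)-\bar f(x))$, and its {\bf width}
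is $\sup_{x,y\in D}\|x-y\|_\infty$.
\end{definition}

\begin{definition}
$\kappa(n,N)$ is the supremum of the gaps of all Ameso($1$) pairs in $\Z^n$ of
width at most $N$.
\end{definition}

The gap is twice the uniform distance on $D$ from $f$ to the convex functions.
By scaling, an Ameso($C$) pair of width at most $N$ has gap at most
$C\kappa(n,N)$. The function $\kappa$ is nondecreasing in both arguments, and
$\kappa(n,1)=0$ because every point of $\{0,1\}^n$ is extreme.

\medskip\noindent{\bf Notation.} We write $\log$ for the logarithm to base 2,
$a^+=\max\{a,0\}$ and $a^-=(-a)^+$. Scalar operations act on vectors
coordinatewise. Constants in $O(\cdot)$ are absolute. In the estimates we
assume $n\ge4$ and $2\le N\le\infty$, and we put
\[
M=\min\{N,\sqrt n\},\qquad L=\log\log n,\qquad \Lambda=\log M+L .
\]

The following example shows why we compare with convex functions and not with
Ameso($0$) functions.

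\medskip\noindent{\bf Example 1:} Let $f(x)=(x_1+x_2)^2$ on
$\{0,\dots,N\}^2$. The coordinate sums of $x\sqcap y$ and $x\sqcup y$ differ
from that of $(x+y)/2$ by $-a$ and $a$, where $0\le a\le1$. Hence
$\partial f\le2$. An Ameso($0$) function $g$ is submodular \cite{Mur}, so
$g(N,0)+g(0,N)\ge g(0,0)+g(N,N)$. Since $f$ violates this by $2N^2$, its
distance from every Ameso($0$) function is at least $N^2/2$.

\begin{property}\label{pr:scalar}
Let $a,b,a',b'$ be integers.
\begin{itemize}
\item[(i)] $(a\sqcap b)+(a\sqcup b)=a+b$, and $\partial\varphi(a,b)\le0$ for
every convex $\varphi:\R\to\R$.
\item[(ii)] $\big((a\sqcap b)-(a'\sqcap b')\big)^+
+\big((a\sqcup b)-(a'\sqcup b')\big)^+\le(a-a')^++(b-b')^+$.
\end{itemize}
\end{property}
\begin{proof}
The two midpoints have sum $a+b$ and lie between $a$ and $b$, which gives (i).
In (ii) both differences are nonnegative if $a+b\ge a'+b'$, and both are
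nonpositive otherwise. So the left side equals $(a+b-a'-b')^+$.
\end{proof}

\subsection{Averaging in an Ameso($C$) Pair}

Until Theorem~\ref{th:upper}, $(D,f)$ is a finite Ameso($1$) pair of width at
most $N$, and random vectors take values in $D$. We say that $Y$ has
{\bf spread} at most $v$ if
\[
\E\,e^{\theta(Y_i-\E Y_i)}\le e^{v\theta^2/2}
\qquad\text{for all $i$ and all }\theta\in\R .
\]
This implies that each $Y_i$ has variance at most $v$. For independent $Y,Y'$
let $Y*Y'$ be $Y\sqcap Y'$ or $Y\sqcup Y'$, according to an independent fair
coin.

\begin{property}\label{pr:mix}
If $Y,Y'$ have spreads at most $v,v'$, then $Y*Y'$ has mean
$(\E Y+\E Y')/2$ and spread at most $(v+v'+1)/4$. Also
$\E f(Y*Y')\le(\E f(Y)+\E f(Y')+1)/2$.
\end{property}
\begin{proof}
We have $Y*Y'=(Y+Y'+\xi\pi)/2$, where $\xi$ is an independent fair sign and
$\pi\in\{0,1\}^n$ is the parity of $Y+Y'$. This gives the mean. The spread
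follows from independence and $\cosh(\theta/2)\le e^{\theta^2/8}$. The last
claim is the expectation of $\partial f\le1$.
\end{proof}

A {\bf mixing step} replaces $Y$ by $Y*Y'$, where $Y'$ is an independent copy
of $Y$. For $z\in\conv D$ define
\[
f^\circ(z)=\inf\{\E f(Y):\ \E Y=z,\ Y\text{ has spread at most }1\}.
\]

\begin{lemma}\label{lem:avg}
(a) If $Y$ has mean $z$ and spread at most $v$, where $v\ge1$, then
$f^\circ(z)\le\E f(Y)+\frac12\log v+1$.

(b) $f^\circ(z)\le\bar f(z)+\log M+2$ for all $z\in\conv D$.
\end{lemma}
\begin{proof}
(a) After $k$ mixing steps the spread is at most $2^{-k}v+\frac12$, and $\E f$
has grown by at most $k/2$. Take $k=\lceil\log 2v\rceil$.

(b) By Hoeffding's lemma \cite{Hoe}, a vector whose coordinates lie in
intervals of length $a$ has spread at most $a^2/4$. So (a) shows that
$\Gamma=\sup(f^\circ-\bar f)$ is finite and at most $\log N$. It remains to
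bound $\Gamma$ in terms of $n$. We have $f^\circ\le f$ on $D$, and
Property~\ref{pr:mix} gives
\begin{equation}\label{eq:mid}
f^\circ\big(\tfrac{z+z'}2\big)\le\tfrac12\big(f^\circ(z)+f^\circ(z')+1\big).
\end{equation}
A basic solution of the linear program defining $\bar f(z)$ gives
$z=\sum_{j=0}^n\lambda_jy^j$ and $\bar f(z)=\sum_j\lambda_jf(y^j)$. Let
$k=\lceil\log(n+1)\rceil$. Since
$\sum_j\lfloor2^{k+1}\lambda_j\rfloor\ge2^k$, there is a probability vector
$\lambda'\le2\lambda$ whose entries are multiples of $2^{-k}$. Then
$\lambda''=2\lambda-\lambda'$ is also a probability vector. Applying
(\ref{eq:mid}) along a binary tree of depth $k$, and the definition of
$\Gamma$, we get
\[
f^\circ\Big(\sum\lambda'_jy^j\Big)\le\sum\lambda'_jf(y^j)+\frac k2,\qquad
f^\circ\Big(\sum\lambda''_jy^j\Big)\le\sum\lambda''_jf(y^j)+\Gamma .
\]
One more use of (\ref{eq:mid}) gives
$f^\circ(z)\le\bar f(z)+k/4+\Gamma/2+1/2$. Hence
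$\Gamma\le k/2+1\le\log\sqrt n+2$.
\end{proof}

\subsection{Removal of the Rounding Errors}

In this section we compare $f^\circ(x)$ with $f(x)$ at a lattice point $x$,
which we translate to the origin. We say that $Y$ has {\bf upper level} $w$ if
$\E\,2^{wY_i^+}\le2$ for all $i$, and {\bf lower level} $w$ if
$\E\,2^{wY_i^-}\le2$ for all $i$. A vector with level $w$ also has every
smaller level.

\begin{lemma}\label{lem:level}
Let $Y'$ be an independent copy of $Y$, and let $w\ge2$. If $Y$ has upper
level $w$, then $Y\sqcap Y'$ has upper level $2w-2$ and $Y\sqcup Y'$ has upper
level $w-2$. The same holds for lower levels with $\sqcap$ and $\sqcup$
exchanged.
\end{lemma}
\begin{proof}
Integers satisfy $2(a\sqcap b)^+\le a^++b^+$ and $(a\sqcup b)^+\le a^++b^+$.
By independence, $\E\,2^{2w(Y_i\sqcap Y_i')^+}\le4$ and
$\E\,2^{w(Y_i\sqcup Y_i')^+}\le4$. For an integer $U\ge0$ we have
$2^{(u-2)U}-1\le(2^{uU}-1)/4$, so $\E\,2^{uU}\le4$ implies
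$\E\,2^{(u-2)U}\le2$. For lower levels replace $Y$ by $-Y$.
\end{proof}

\begin{lemma}\label{lem:start}
There is an absolute constant $k_0$ with the following property. If $Y$ has
mean $0$ and spread at most $1$, then after $k_0$ mixing steps this is still
true, and the vector has upper and lower level $19$.
\end{lemma}
\begin{proof}
The mean and the bound on the spread are preserved by Property~\ref{pr:mix}.
Fix $i$, and let $s=\E Y_i^2\le1$ and $p=\PP(Y_i\text{ is odd})\le s$. Since
$p(1-p)\le p/(1+p)\le s/(1+s)$, a mixing step changes $s$ to
\[
s'=\frac s2+\frac{p(1-p)}2\le s\,\frac{2+s}{2+2s}.
\]
Thus either $s'=0$ or $1/s'\ge1/s+1/3$. After $k$ steps we have
$\PP(Y_i\ne0)\le s\le3/k$, and by the Cauchy--Schwarz inequality
\[
\E\,2^{19Y_i^\pm}\le1+\big(\tfrac3k\,\E\,2^{\pm38Y_i}\big)^{1/2}.
\]
The spread bounds the last expectation by an absolute constant.
\end{proof}

Mixing reduces the errors slowly, because it forgets the coins. The next
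procedure remembers them, and combines only vectors that were produced by the
same sequence of operations. For each word $u$ in the letters $\sqcap,\sqcup$
define a random vector $Y_u$ by
\[
Y_\emptyset=Y,\qquad Y_{u\sqcap}=Y_u\sqcap Y_u',\qquad
Y_{u\sqcup}=Y_u\sqcup Y_u',
\]
where $Y_u'$ is an independent copy of $Y_u$. Let
$\ell=\lceil\log\log(16n^2)\rceil\le L+3$.

\begin{center}\small
\fbox{\begin{tabular}{lp{0.72\textwidth}}
\multicolumn{2}{c}{\bf Rounding Removal Procedure}\\
{\bf Input}: & The law of $Y$. Start with the empty word $u$.\\
{\bf Step 1}: & Append to $u$ a letter chosen by a fair coin.\\
{\bf Step 2}: & If, for some $j\ge0$, one letter occurs exactly $j$ times in
$u$ and $u$ ends with $j+4$ copies of the other letter, stop with
\emph{failure}.\\
{\bf Step 3}: & If both letters occur at least $\ell$ times, stop with
\emph{success}. Otherwise return to Step 1.\\
{\bf Output}: & In either case, a sample $Z$ of $Y_u$.
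\end{tabular}}
\end{center}

\begin{lemma}\label{lem:clean}
Let $Y$ have mean $0$, spread at most $1$, and upper and lower level $19$.
Then $Z$ has mean $0$ and spread at most $1$, the probability $q=\PP(Z=0)$ is
at least $1/2$, and
\[
\E f(Z)\le\E f(Y)+q\ell+\sqrt\ell+2 .
\]
\end{lemma}
\begin{proof}
Let $\tau$ be the length of the final word. It is bounded, since before
stopping one letter has occurred fewer than $\ell$ times and the runs of the
other letter have length at most $\ell+2$. Regard $\E Y_u$,
$\E e^{\theta (Y_u)_i}$ and $\E f(Y_u)-|u|/2$ as functions of the growing
word. By Property~\ref{pr:scalar}(i) and $\partial f\le1$, the first is a
martingale and the other two are supermartingales. Optional stopping gives the
claims on the mean and the spread, and
\begin{equation}\label{eq:cost}
\E f(Z)\le\E f(Y)+\tfrac12\E\tau .
\end{equation}

The $j$-th occurrence of a given letter has expected time $2j$ (time $0$ for
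$j=0$). Independently of that time, it is followed by $j+4$ copies of the
other letter with probability $2^{-j-4}$. Hence
\[
\PP(\text{failure})\le2\sum_{j\ge0}2^{-j-4}=\frac14,\qquad
\E[\tau;\text{failure}]\le2\sum_{j\ge0}\frac{3j+4}{2^{j+4}}=\frac74 .
\]
Let $W$ be the difference of the two letter counts at time $\tau$. On success
$\tau=2\ell+|W|$. Optional stopping gives $\E W^2=\E\tau$, and
$\E\tau\le4\ell$ because $\tau$ is at most the sum of the waiting times for
$\ell$ occurrences of each letter. Therefore
\begin{equation}\label{eq:time}
\E\tau\le2\ell\,\PP(\text{success})+2\sqrt\ell+\tfrac74 .
\end{equation}

Consider a successful word. We claim that just after its $j$-th letter
$\sqcap$ the vector has upper level $2^j+4j+18$. This holds for $j=0$. At most
$j+3$ letters $\sqcup$ follow, and by Lemma~\ref{lem:level} they leave level
$2^j+2j+12$. The next $\sqcap$ gives level $2^{j+1}+4(j+1)+18$, which proves
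the claim. So the final vector has upper level $2^\ell\ge\log(16n^2)$, and by
symmetry the same lower level. Markov's inequality bounds each of its $2n$
one-sided error probabilities by $1/(8n^2)$. Hence
$q\ge\PP(\text{success})-1/(4n)\ge1/2$. Combine this with (\ref{eq:cost}),
(\ref{eq:time}) and $\ell\le4n$.
\end{proof}

The main cost in Lemma~\ref{lem:clean} is proportional to $q$. This lets us
repeat the procedure on the remaining mass without losing a constant factor.

\begin{theorem}\label{th:upper}
$\kappa(n,N)\le\log M+L+O(\sqrt L)$.
\end{theorem}
\begin{proof}
A finitely supported $Y$ lies in the intersection of $D$ with a box, which is
a finite Ameso set. So we may assume that $D$ is finite, that the point under
consideration is $0$, and that $f(0)=0$. By Lemma~\ref{lem:avg}(b) it suffices
to prove that $\Gamma=-f^\circ(0)$ is at most $\ell+O(\sqrt\ell)$. We may
assume $\Gamma\ge\ell$.

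Take any $Y$ with mean $0$ and spread at most $1$, and apply
Lemmas~\ref{lem:start} and \ref{lem:clean}. We obtain $Z$ with
\[
\E f(Z)\le\E f(Y)+q\ell+\sqrt\ell+2+k_0/2 .
\]
Let $r=1-q\le1/2$. If $r>0$, let $Z'$ be $Z$ conditioned on $Z\ne0$. It has
mean $0$, and Bernoulli's inequality gives
\[
\E e^{\theta Z'_i}\le1+\frac{e^{\theta^2/2}-1}r\le e^{\theta^2/(2r)} .
\]
So its spread is at most $1/r$, and Lemma~\ref{lem:avg}(a) yields
\[
\E f(Z)=r\,\E f(Z')\ge-r\big(\Gamma+\tfrac12\log\tfrac1r+1\big)\ge-r\Gamma-1 .
\]
The bound $\E f(Z)\ge-r\Gamma-1$ also holds for $r=0$. With
$c=\sqrt\ell+3+k_0/2$ we conclude that
\[
-\E f(Y)\le(1-q)\Gamma+q\ell+c\le\tfrac12(\Gamma+\ell)+c .
\]
The supremum of the left side is the finite number $\Gamma$. Hence
$\Gamma\le\ell+2c$.
\end{proof}

\subsection{Ameso($C$) Pairs with the Largest Gap}

In this section we match Theorem~\ref{th:upper}. All our examples are defined
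on boxes, so they satisfy Assumption~1 of \cite{CKK}. The first one accounts
for the cost of averaging, and it suffices for wide domains.

\begin{lemma}\label{lem:had}
$\kappa(n,N)\ge\log M-\log\log M-4$.
\end{lemma}
\begin{proof}
Let $m$ be the power of two with $n/2<m\le n$. Delete the all-ones column from
the Sylvester--Hadamard matrix of order $m$, and let $h^1,\dots,h^m$ be the
resulting rows. Then $\sum_jh^j=0$, and
$\|\sum_j\lambda_jh^j\|_2^2=m\|\lambda\|_2^2-1$ for every probability vector
$\lambda$. Put $R=\lfloor M/2\rfloor\ge M/4$ and $\delta=1/\log M$. On
$\{-R,\dots,R\}^{m-1}$ define
\[
f(x)=\min_\lambda\Big\{-\log\|\lambda\|_2
+\delta\Big\|x-R\sum_j\lambda_jh^j\Big\|_\infty\Big\},
\]
where $\lambda$ ranges over probability vectors. Nonnegative vectors satisfy
\begin{equation}\label{eq:norm}
\Big\|\frac{\lambda+\lambda'}2\Big\|_2^2
\ge\frac{\|\lambda\|_2^2+\|\lambda'\|_2^2}4
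\ge\frac{\|\lambda\|_2\|\lambda'\|_2}2 .
\end{equation}
Using the average of the minimizers for $x$ and $y$ at both $x\sqcap y$ and
$x\sqcup y$, we get $\partial f\le1+\delta$. Also $f(Rh^j)=0$, so
$\bar f(0)\le0$.

Now take $x=0$ and write $a=\|\lambda\|_2$. If $a^2\le2/m$, then
$-\log a\ge\log M-1$. Otherwise $\|\sum_j\lambda_jh^j\|_\infty\ge a/\sqrt2$,
and the expression in braces is at least
$-\log a+\delta Ra/\sqrt2\ge\log(\delta R/\sqrt2)$. In both cases it is at
least $\log M-\log\log M-3$. Dividing $f$ by $1+\delta$ lowers this bound by
at most $1$.
\end{proof}

For narrow domains we must show that averaging and error removal cannot be
carried out by the same operations, so that their costs add. We first do this
in a model with infinitely many coordinates, and then sample $n$ of them.
In Lemmas~\ref{lem:model}--\ref{lem:transfer}, $n$ exceeds a suitable absolute
constant and $2\le N\le2^{L^2}$. Put
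\[
R=\lfloor N/2\rfloor,\quad \eps=L^{-2},\quad K=\lfloor\tfrac12\log n\rfloor,
\quad t=\lfloor K/L^8\rfloor,\quad m=2^t .
\]
Then $L-O(\log L)\le\log t\le L$ and $\log(Rt)\le2L^2$.

Let $\mathcal M$ be the set of Borel functions $g:\R^m\to\Z$ that are
nondecreasing in each variable and satisfy $\max g-\min g\le2R$. It is closed
under pointwise $\sqcap$ and $\sqcup$. Let $X$ be a standard Gaussian vector
in $\R^m$; probabilities and expectations involving $g$ refer to $g(X)$. We
use Harris's inequality: any two increasing events in independent real
variables satisfy $\PP(A\cap B)\ge\PP(A)\PP(B)$ \cite{EPW}. Let
$G_j\in\mathcal M$ be the element of $\{-R,\dots,R\}$ nearest to $RX_j/L^2$,
with ties broken upward. The $G_j$ are independent and have mean $0$.

\begin{lemma}\label{lem:model}
There is a function $H$ on $\mathcal M$ with $0\le H\le2L^2$ such that
\begin{itemize}
\item[(a)] $\partial H\le1+O(\eps)$;
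\item[(b)] $H(G_j)=O(\log L)$ for all $j$;
\item[(c)] if $\PP(g>0)\le2^{-t}$, then
$H(g)+4L^2\,\PP(g<0)\ge\log(Rt)-4\log L$.
\end{itemize}
\end{lemma}
\begin{proof}
We take $H=\Psi+\Phi$, where $\Psi$ measures error removal and $\Phi$ measures
averaging.

\emph{The function $\Psi$.} Let $w(g,b)=\min\{t,-\log\PP(g>b)\}$ and
\[
\Psi(g)=\min_{b\in\Z}\Big\{\log\Big(1+\frac{w(g,b)}{L^4}\Big)
+L\,\E(g-b)^+\Big\}.
\]
The choice $b=\max g$ shows that $0\le\Psi\le L$. Put $\rho=1/(2RL^3)$, so
that $\log(1/\rho)\le2L^2$. Let $b^*$ be the largest integer with
$\PP(g\ge b^*)\ge\rho$. Then $L\,\E(g-b^*)^+\le2RL\rho=\eps$. Replacing a
minimizer $b$ by $\min\{b,b^*\}$, we obtain a $b$ that is optimal up to $\eps$
and has $\PP(g\ge b)\ge\rho$.

Choose such $b,b'$ for $g,g'$, and suppose that $w=w(g,b)\le w'=w(g',b')$. Use
the threshold $b\sqcap b'$ for $g\sqcap g'$, and $b\sqcup b'$ for
$g\sqcup g'$. On the event $\{g>b,\ g'>b'\}$ both midpoints exceed their
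thresholds. On the event $\{g>b,\ g'\ge b'\}$ a fixed one of them does, namely
$g\sqcup g'$ if $b+b'$ is even and $g\sqcap g'$ if it is odd. By Harris's
inequality, the value of $w(\cdot,\cdot)$ is at most $w+2L^2$ for that
midpoint and at most $w+w'\le2w'$ for the other. The sum of the logarithmic
terms thus grows by at most $\log(1+2\eps)+1$. The sum of the other terms does
not grow, by Property~\ref{pr:scalar}(ii). Hence
\begin{equation}\label{eq:psi}
\partial\Psi\le1+O(\eps).
\end{equation}

\emph{The function $\Phi$.} A \emph{decomposition} of $g$ is an identity
$g=\lambda\cdot X+u+\eta$, where $\lambda\ge0$, $\|\lambda\|_2\le R$, and $u$
is an integrable nondecreasing function of $X$. Its \emph{value} is
\[
\log R-\log a(\lambda)+\eps\,\E|\eta|,\qquad
a(\lambda)=\max\{1,\|\lambda\|_2/L^{10}\}.
\]
Let $\Phi(g)$ be the infimum of the values. The choice $\lambda=0$, $u=g$
shows that $0\le\Phi\le\log R$. A decomposition of value at most $\log R$ has
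$\E|\eta|\le L^4$. One of value less than $\log R$ also has
$\|\lambda\|_2>L^{10}$.

Averaging $\lambda$ and $u$ over decompositions of $g$ and $g'$ gives
decompositions of both midpoints, with mean absolute error at most
$(\E|\eta|+\E|\eta'|+1)/2$. Moreover
$a(\frac{\lambda+\lambda'}2)^2\ge a(\lambda)a(\lambda')/2$. This follows from
(\ref{eq:norm}) if both $a(\lambda)$ and $a(\lambda')$ exceed $1$, and from
$a(\frac{\lambda+\lambda'}2)\ge\max\{1,a(\lambda)/2\}$ if, say,
$a(\lambda')=1$. Hence
\begin{equation}\label{eq:phi}
\partial\Phi\le1+\eps .
\end{equation}

Call $g$ \emph{diffuse} if it has a decomposition with
$\|\lambda\|_2\ge L^{10}/2$ and $\E|\eta|\le2L^4$. In the direction of
$\lambda\ge0$ the function $\lambda\cdot X+u$ increases at rate at least
$\|\lambda\|_2$. Conditioning on the component of $X$ orthogonal to $\lambda$,
we see that it lies within $L^7$ of a given $k$ with probability at most
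$L^7/\|\lambda\|_2$. Together with Markov's inequality for $|\eta|$, this gives
\begin{equation}\label{eq:atom}
\PP(g=k)\le4L^{-3}\qquad\text{for diffuse $g$ and all }k .
\end{equation}
For diffuse $g$ take $b=b^*-1$ in the definition of $\Psi$. Then
$w(g,b)\le2L^2$ and $\E(g-b)^+\le4L^{-3}+(2R+1)\rho\le6L^{-3}$, so
$\Psi(g)=O(\eps)$.

\emph{Proof of (a).} If $\Phi(g)=\Phi(g')=\log R$, then
$\partial\Phi(g,g')\le0$ and we use (\ref{eq:psi}). Otherwise average two
decompositions of value at most $\log R$, one of them strictly less. This
shows that both midpoints are diffuse. Then $\partial\Psi(g,g')\le O(\eps)$
and we use (\ref{eq:phi}).

\emph{Proof of (b).} Since $R\le2^{L^2}$, the Gaussian tail bound gives
$\E|G_j-RX_j/L^2|\le1$. Hence $\Phi(G_j)\le12\log L+1$. Also $\PP(G_j=R)$ lies
between $\PP(X_j>L^2)\ge2^{-L^4}$ and $\PP(X_j\ge L^2/2)\le1/L$. So the choice
$b=R-1$ gives $\Psi(G_j)\le2$.

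\emph{Proof of (c).} The claim is immediate if $\PP(g<0)\ge1/2$. Otherwise
$\PP(g=0)\ge1/4$, so $g$ is not diffuse by (\ref{eq:atom}), and
$\Phi(g)=\log R$. For $b\ge0$ we have $w(g,b)=t$. For $b<0$ we have
$L\,\E(g-b)^+\ge L-L\,\PP(g<0)$. Thus $\Psi(g)\ge\log(t/L^4)-L\,\PP(g<0)$.
\end{proof}

No small sample is representative for all of $\mathcal M$, so we restrict the
complexity of the functions. Let $U=\{\mu\in\R^m:\mu\ge0,\ \sum_j\mu_j\le1\}$
and $G_\mu=\sum_j\mu_jG_j$. Let $\mathcal F_0\subseteq\mathcal M$ consist of
the functions $\lfloor G_\mu\rfloor+b$, where $b\in\Z$ and the entries of
$\mu\in U$ are multiples of $1/(mR)$. Let $\mathcal F_{k+1}$ consist of all
$g\sqcap g'$ and $g\sqcup g'$ with $g,g'\in\mathcal F_k$. These classes
increase with $k$ and are closed under adding integers.

\begin{lemma}\label{lem:sample}
There are points $\omega_1,\dots,\omega_n\in\R^m$ such that
\begin{itemize}
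\item[(a)] $|\frac1m\sum_jG_j(\omega_i)|\le\eps$ for all $i$;
\item[(b)] for every $g\in\mathcal F_K$, the fraction of the points in each of
the events $\{g>0\}$ and $\{g<0\}$ is within $2^{-t-1}$ of its probability.
\end{itemize}
\end{lemma}
\begin{proof}
A member of $\mathcal F_K$ is computed by a complete binary tree of depth $K$
with leaves in $\mathcal F_0$. Adding $2^K$ to one leaf adds $1$ to the
output. Up to additive integers there are therefore at most
$(2^{K+1}(mR+1)^m)^{2^K}$ such functions. The translates of each give at most
$4R+4$ events in (b). So for large $n$ there are at most $\exp(2^{K+2t})$
events in all.

Draw the points independently from the law of $X$. Hoeffding's inequality
\cite{Hoe} says that an average of $k$ independent variables, each lying in an
interval of length $a$, is more than $\delta$ from its mean with probability
at most $2\exp(-2k\delta^2/a^2)$. Since $n\ge2^{2K}$, the probability that (a)
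or (b) fails is at most
\[
2n\exp\big(-m\eps^2/(2R^2)\big)+2\exp\big(2^{K+2t}-2^{2K-2t-1}\big),
\]
which is less than $1$ for large $n$.
\end{proof}

The class $\mathcal F_K$ is not closed under midpoints. The next proof repairs
this by averaging over the depth.

\begin{lemma}\label{lem:transfer}
$\kappa(n,N)\ge\log N+L-O(\log L)$.
\end{lemma}
\begin{proof}
Write $\hat g=(g(\omega_i))_{i\le n}$, and let $\langle z\rangle$ be the
average of the coordinates of $z\in\R^n$. Put $Q=4L^2$ and $\theta=L^{-4}$.

\emph{Step 1: averaging over the depth.} For $x,y\in\Z^n$ let
\[
d(x,y)=Q\,\langle(x-y)^+\rangle+4^t\,\langle(y-x)^+\rangle .
\]
It satisfies the triangle inequality, and by Property~\ref{pr:scalar}(ii)
\begin{equation}\label{eq:d}
d(x\sqcap x',y\sqcap y')+d(x\sqcup x',y\sqcup y')\le d(x,y)+d(x',y').
\end{equation}
Define
\[
f_k(y)=\inf_{g\in\mathcal F_k}\{H(g)+d(y,\hat g)\},\qquad
F=\frac1K\sum_{k=0}^{K-1}f_k .
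\]
Then $f_0\ge f_1\ge\dots\ge0$. Lemma~\ref{lem:model}(a) and (\ref{eq:d}) give
\[
f_{k+1}(y\sqcap y')+f_{k+1}(y\sqcup y')\le f_k(y)+f_k(y')+1+O(\eps).
\]
Summing over $k\le K-2$, we find
\begin{equation}\label{eq:F}
\partial F(y,y')\le1+O(\eps)+\frac{f_0(y\sqcap y')+f_0(y\sqcup y')}K .
\end{equation}

\emph{Step 2: control of the last term.} Define the nonnegative function
\[
S(y)=\inf_{\mu\in U,\ c\in\R}\ \frac1\theta\ln
\big\langle\cosh\big(\theta(y-\hat G_\mu-c)\big)\big\rangle .
\]
The map $z\mapsto\ln\langle\cosh\theta z\rangle$ is convex. Also
$\cosh(a-b)+\cosh(a+b)\le2e^{\theta^2/8}\cosh a$ when $|b|\le\theta/2$. Using
the averaged parameters $(\mu,c)$ at both midpoints, and the concavity of
$\ln$, we obtain
\begin{equation}\label{eq:S}
\partial S\le\theta/4 .
\end{equation}
We claim that for each $y$ there is $g\in\mathcal F_0$ with
\begin{equation}\label{eq:reset}
S(\hat g)\le1,\qquad d(y,\hat g)\le2QS(y)+3Qt/\theta .
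\end{equation}
The first inequality holds for all of $\mathcal F_0$. For the second, let
$s=S(y)+1$, and choose $(\mu,c)$ so that $z=y-\hat G_\mu-c$ has
$\langle e^{\theta|z|}\rangle\le2e^{\theta s}$. Put $a=s+2t/\theta$. Round the
entries of $\mu$ down to multiples of $1/(mR)$, obtaining $\mu'$ with
$|G_{\mu'}-G_\mu|\le1$. Then
$g=\lfloor G_{\mu'}\rfloor+\lfloor c-a\rfloor-1$ satisfies
$z+a\le y-\hat g\le z+a+4$. By Jensen's inequality and
$v^+\le e^{\theta v}/\theta$,
\[
\langle(y-\hat g)^+\rangle\le s+\frac1\theta+a+4,\qquad
\langle(\hat g-y)^+\rangle\le\frac{\langle e^{\theta(|z|-a)}\rangle}\theta
\le\frac{2e^{-2t}}\theta .
\]
Since $t$ is large, this proves (\ref{eq:reset}). In particular
\begin{equation}\label{eq:f0}
f_0(y)\le2L^2+2QS(y)+3Qt/\theta .
\end{equation}

\emph{Step 3: the Ameso function.} On $\{-R,\dots,R\}^n$ define
\[
f(x)=\min_{y\in\Z^n}\{F(y)+3QS(y)+d(x,y)\}.
\]
The minimum exists because $d(x,y)\to\infty$ as $\|y\|_\infty\to\infty$.
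Compare a minimizer $y$ with the vector $\hat g$ that (\ref{eq:reset})
provides for it. As $F(\hat g)\le2L^2$, the triangle inequality gives
\[
3QS(y)\le2L^2+3Q+2QS(y)+3Qt/\theta .
\]
So every minimizer has $S(y)\le4t/\theta$. Let $y,y'$ be minimizers for
$x,x'$. By (\ref{eq:S}) and (\ref{eq:f0}), the last term in (\ref{eq:F}) is
$O(Qt/(\theta K))=O(\eps)$. Since also $Q\theta=4\eps$, inequalities
(\ref{eq:d}), (\ref{eq:F}) and (\ref{eq:S}) give
\[
\partial f(x,x')\le1+O(\eps).
\]

\emph{Step 4: the gap.} The triangle inequality and $F\ge f_K$ give
$f(0)\ge f_K(0)$. Let $g\in\mathcal F_K$. If $\hat g$ is positive on at least
a fraction $2^{-t-1}$ of the coordinates, then
$d(0,\hat g)\ge2^{t-1}\ge\log(Rt)$. Otherwise Lemma~\ref{lem:sample}(b) gives
$\PP(g>0)\le2^{-t}$ and $d(0,\hat g)\ge Q\,\PP(g<0)-1$, and
Lemma~\ref{lem:model}(c) applies. Hence
\[
f(0)\ge\log(Rt)-4\log L-1\ge\log N+L-O(\log L).
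\]

On the other hand, $G_j\in\mathcal F_0$ and $S(\hat G_j)=0$, so
$f(\hat G_j)\le H(G_j)=O(\log L)$. The choice $y=-\one$ shows that
$f\le2L^2+2Q=10L^2$ on $\{-1,0,1\}^n$. Let $z=\frac1m\sum_j\hat G_j$. By
Lemma~\ref{lem:sample}(a), $-z/\eps$ lies in the convex hull of
$\{-1,0,1\}^n$. Therefore
\[
\bar f(0)\le\frac{\bar f(z)+\eps\bar f(-z/\eps)}{1+\eps}=O(\log L).
\]
Finally divide $f$ by $1+O(\eps)$. Since $\log N+L\le2/\eps$, this lowers the
bound on the gap by $O(1)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
For all $n\ge4$ and $2\le N\le\infty$,
\[
\kappa(n,N)=\Lambda+O(\sqrt\Lambda),\qquad\text{where }\
\Lambda=\log\big(\min\{N,\sqrt n\}\log n\big).
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the lower bound we may assume
that $n$ is large, since otherwise $\Lambda$ is bounded. If $N\le2^{L^2}$, use
Lemma~\ref{lem:transfer}. If $N>2^{L^2}$, then $M>2^{L^2}$, so
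$L\le\sqrt\Lambda$ and Lemma~\ref{lem:had} suffices.
\end{proof}

The decomposition of \cite{CKK} fixes some variables and minimizes over the
others. The next corollary shows that the constraint fixing them can be
replaced by linear prices, with a duality gap that does not depend on the
number of other variables.

\begin{corollary}\label{cor:price}
Let $(D,f)$ be a finite Ameso($C$) pair of width at most $N$. Let $I$ be a set
of $j\ge1$ coordinates, and let $f^*(y)=\min\{f(x):x\in D,\ x_I=y\}$. For each
$y$ in the domain of $f^*$ there is $p\in\R^I$ with
\[
f(x)\ge f^*(y)+p\cdot(x_I-y)-C\kappa(j,N)\qquad\text{for all }x\in D .
\]
\end{corollary}
\begin{proof}
Applying (\ref{eq:ameso}) to two minimizers shows that $f^*$ and its domain
form an Ameso($C$) pair, as in \cite[Property 7]{CKK}. Its convex envelope is
polyhedral, and so has a subgradient $p$ at $y$. The envelope is at most $f^*$
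on the domain and at least $f^*(y)-C\kappa(j,N)$ at $y$.
\end{proof}

\section{An Application to Approximately Submodular Functions}

In this section $V$ is a set of $n$ retailers, and $h(A)$ is the cost of
serving the coalition $A\subseteq V$, with $h(\emptyset)=0$. We call $h$
{\bf $C$-submodular} if
\[
h(A\cup B)+h(A\cap B)\le h(A)+h(B)+C\qquad\text{for all }A,B\subseteq V .
\]
For $s\in\R^V$ write $s(A)=\sum_{i\in A}s_i$. When $C=0$ the core is nonempty:
some $s$ has $s(V)=h(V)$ and $s(A)\le h(A)$ for all $A$ \cite{Edm,Sha}. If $h$
is also nondecreasing, then it is an {\bf XOS function}, that is, a maximum of
finitely many additive functions with nonnegative weights \cite{LLN}. Both
statements are stable.

\begin{theorem}\label{th:set}
Let $h$ be $C$-submodular and put
$\Delta=C\kappa(n,2)=C(\log\log n+O(\sqrt{\log\log n}))$.
\begin{itemize}
\item[(a)] There is $s\in\R^V$ with $s(V)=h(V)$ and $s(A)\le h(A)+\Delta$ for
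all $A$.
\item[(b)] If $h$ is nondecreasing, there is an XOS function $g$ with
$h\le g\le h+\Delta$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) On $D=\{0,1\}^V\cup\{-1,0\}^V$ define
\[
f(\one_A)=h(A),\qquad f(\one_A-\one)=h(A)-h(V).
\]
The two formulas agree at $0$. Within either cube, $\sqcap$ and $\sqcup$
correspond to intersection and union. Between the cubes,
\[
\one_A\sqcap(\one_B-\one)=\one_{A\cup B}-\one,\qquad
\one_A\sqcup(\one_B-\one)=\one_{A\cap B}.
\]
So $(D,f)$ is an Ameso($C$) pair of width $2$. Corollary~\ref{cor:price}, with
$I=V$ and $y=0$, gives $p$ such that, for $\delta=h(V)-p(V)$ and all $A$,
\[
p(A)\le h(A)+\Delta,\qquad p(A)+\delta\le h(A)+\Delta .
\]
Take $s=p+(\delta/n)\one$. Then $s(V)=h(V)$, and $s(A)$ lies between $p(A)$
and $p(A)+\delta$.

(b) Apply the argument of (a) to the restriction of $h$ to each nonempty
$B\subseteq V$. Replace the negative entries of the resulting vector by zero
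and extend it by zero, obtaining $s^B\ge0$. Then $s^B(B)\ge h(B)$. For each
$A$ there is a subset $A'\subseteq A$ with
$s^B(A)\le h(A')+\Delta\le h(A)+\Delta$. Take $g(A)=\max_Bs^B(A)$.
\end{proof}

The leading term is optimal in both parts, even if errors of both signs are
allowed.

\begin{theorem}\label{th:setlow}
For all large $n$ there is a nondecreasing $1$-submodular function $h$ on a
set $V$ of at most $n$ elements with the following property. If $s\in\R^V$
satisfies $s(V)\ge h(V)-\Delta$ and $s(A)\le h(A)+\Delta$ for all $A$, then
\[
\Delta\ge L-O(\log\log L)=(1-o(1))\log\log n .
\]
The same lower bound holds for the uniform distance from $h$ to every XOS
function.
\end{theorem}
\begin{proof}
Let $r=\lceil L\rceil$, $k=\lfloor\log n/\log(er)\rfloor$ and
$\beta=\log(k+1)$. Let $V$ be the family of $k$-element subsets of
$\{1,\dots,rk\}$, so that $|V|\le(er)^k\le n$. For
$T\subseteq\{1,\dots,rk\}$ let $V_T$ consist of the members of $V$ that
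contain $T$. Define
\[
w(A)=\min\{|T|:T\ne\emptyset,\ V_T\subseteq A\},\qquad
h(A)=\log w(A)-\beta+\beta|A| .
\]
We have $1\le w(A)\le w(\emptyset)=k+1$, so $h(\emptyset)=0$ and $h$ is
nondecreasing. Since $V_{T\cup T'}=V_T\cap V_{T'}$,
\[
w(A\cup B)\le\min\{w(A),w(B)\},\qquad w(A\cap B)\le2\max\{w(A),w(B)\}.
\]
Hence $h$ is $1$-submodular.

Each element of $V$ lies in a fraction $1/r$ of the sets $V_{\{j\}}$, and
$w(V_{\{j\}})=w(V)=1$. Averaging the constraints for the sets $V_{\{j\}}$
gives
\[
\frac{-\beta+\beta|V|-\Delta}r\le\frac{s(V)}r
\le-\beta+\frac{\beta|V|}r+\Delta .
\]
Thus $\Delta\ge\frac{r-1}{r+1}\beta\ge L-O(\log\log L)$. For an XOS function
$g$, apply this to an additive function that attains $g(V)$.
\end{proof}

\section{Conclusions}

Our results on the relation between Ameso pairs and convexity are the
following.
\begin{enumerate}
\item The largest gap between an Ameso($C$) function and its convex envelope
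is $(1+o(1))C\log(\min\{N,\sqrt n\}\log n)$ as $n\to\infty$, uniformly in the
width $N\ge2$, cf.\ {\bf Theorem~\ref{th:main}}.
\item Conditional functions have supporting prices up to an error that is
independent of the number of eliminated variables, cf.\
{\bf Corollary~\ref{cor:price}}.
\item For $C$-submodular functions, the core and (in the nondecreasing case)
the XOS representation persist with the optimal error $(1+o(1))C\log\log n$,
cf.\ {\bf Theorems~\ref{th:set} and \ref{th:setlow}}.
\end{enumerate}

The bounds are asymptotic. The absolute constants, notably $k_0$, are large
and have not been optimized, and we have not determined the second-order term
in Theorem~\ref{th:main}. We also prove only the existence of the prices and
allocations, and do not claim that they can be found with few evaluations of
the function.

\end{document}
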